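# BLOCK-ITERATIVE BREGMAN ALGORITHMS BEYOND UNIFORM CONVEXITY AND SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Bauschke, Borwein, and Combettes for their parallel block-iterative Bregman algorithm imposes uniform convexity and smoothness conditions on a Legendre function $f$, and it can be applied only in superreflexive spaces. We prove two theorems which together contain it and are free of this limitation. Both assume suitable rules for the weights, steps, control, and operators. Suppose that a solution lies in $\operatorname{int}\operatorname{dom}f$. If $f$ is locally uniformly convex, every orbit with a strong cluster point converges strongly to a solution, and this property characterizes local uniform convexity. For steps that are unrelaxed or relaxed in the dual space, projecting onto one compact set supplies the cluster point. For the same steps, weak convergence follows from a bounded Bregman level set and an Opial-type condition, which holds when $f$ is finite and $\nabla f$ is weakly sequentially continuous. An example shows that the last two assertions can fail under the original, primal, underrelaxation. The analysis also covers the Censor–Herman update, which is shown not to be an instance of the original algorithm.

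**Key words.** block-iterative method, Bregman projection, convex feasibility problem, Legendre function, local uniform convexity, reflexive Banach space

**AMS subject classifications.** 90C25, 90C48, 47H05, 46B20

## 1. Introduction.

A Legendre function $f$ on a reflexive Banach space $\mathcal X$ induces the *Bregman distance*

$$D(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle,\qquad x\in\mathcal X,\quad y\in U=\operatorname{int}\operatorname{dom}f.\tag{1.1}$$

Bregman [6] proposed to find a common point of closed convex sets by projecting onto them cyclically in the sense of $D$. The method was carried over to Banach spaces in [1, 22]. In 2003, Bauschke, Borwein, and Combettes [4] embedded it in a parallel block-iterative algorithm that handles countably many constraints through projectors, resolvents, and subgradient projectors. Their main result, [4, Thm. 5.7], gives weak convergence and, under a compactness assumption, strong convergence. It rests on three hypotheses on $f$:

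- a uniqueness condition for weak cluster points;
- uniform convexity on bounded subsets of $U$;
- a condition which makes $\nabla f$ uniformly continuous on a level set of $D$.

Such hypotheses persist in later work on problems with several constraints. Martín-Márquez, Reich, and Sabach [20] assume total convexity and uniform Fréchet differentiability on bounded sets, on top of weak sequential continuity of $\nabla f$. Nguyen [21] lets the distance vary, but keeps the uniform convexity hypothesis in his feasibility results. Kostic and Salzo [19] work in Euclidean spaces. Bùi and Combettes [10] need no uniform convexity, but they treat forward-backward splitting for a single inclusion. The restriction matters: a function that is bounded and uniformly convex on a ball exists only if $\mathcal X$ is superreflexive [5].

Our aim is to determine how much of this geometry the algorithm needs. We parametrize its step in the dual space, which enlarges the family of admissible steps and leads to a descent estimate valid for every Legendre function. Under the rules on weights, steps, control, and operators stated in section 5, we obtain the following results. The first two assume that a solution lies in $U$.

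- *Strong convergence.* If $f$ is locally uniformly convex, an orbit with a strong cluster point converges strongly to a solution (Theorem 5.2). None of the three hypotheses above is needed, and finitely many constraints may be visited in any order in which each recurs. Every reflexive space carries such an $f$. The statement fails for every Legendre function that is not locally uniformly convex (Theorem 6.1).
- *Weak convergence.* Given a bounded level set of $D$, and for steps that are unrelaxed or relaxed in the dual space, one Opial-type uniqueness condition replaces all three hypotheses (Theorem 5.3(a)). The restriction on the steps cannot be removed (Example 6.2).
- *Boundary solutions.* For the same steps, if the first two hypotheses and the bounded level set are kept, weak convergence needs only a solution in $\operatorname{dom}f$ (Theorem 5.3(b)).

**Guide to the paper.** Section 2 fixes notation and recalls the hypotheses of [4]. Section 3 studies the two properties that replace uniform convexity. The algorithm and its descent estimate appear in section 4, where we also answer negatively a question from [4, section 5.2] about the Censor–Herman method. Section 5 contains the convergence theorems and their applications. Section 6 is devoted to sharpness.

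## 2. Notation, assumptions, and basic facts.

### 2.1. Standing assumptions.

Throughout, $\mathcal X$ is a reflexive real Banach space and $f\colon\mathcal X\to\,]-\infty,+\infty]$ is a proper lower semicontinuous convex function which is Legendre in the sense of [3]. We set $U=\operatorname{int}\operatorname{dom}f$ and $U^*=\operatorname{int}\operatorname{dom}f^*$. We are given a countable family $(S_i)_{i\in I}$ of closed convex sets, each of which meets $U$, and we assume that

$$S=\overline{\operatorname{dom}}f\cap\bigcap_{i\in I}S_i\quad\text{satisfies}\quad S\cap\operatorname{dom}f\ne\varnothing.$$

The stronger assumption $S\cap U\ne\varnothing$, which is in force in [4, section 5], will be stated when it is used.

### 2.2. Notation and known facts.

The set of weak sequential cluster points of $(x_n)$ is $\mathfrak W(x_n)$, and $B(x;\varepsilon)$ is a closed ball. For $x,u\in U$, put

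$$\Delta(x,u)=\langle x-u,\nabla f(x)-\nabla f(u)\rangle=D(x,u)+D(u,x),$$

$$H(x,u)=\{y\in\mathcal X\mid\langle y-u,\nabla f(x)-\nabla f(u)\rangle\le0\}.$$

The class $\mathfrak B$ of [4] consists of the operators $T\colon\mathcal X\to2^{\mathcal X}$ such that $\operatorname{ran}T\subset\operatorname{dom}T=U$ and $\operatorname{Fix}T\subset H(x,u)$ whenever $u\in Tx$. A sequence $(x_n)$ in $U$ is *$D$-monotone* if $(D(z,x_n))$ is nonincreasing for every $z\in S\cap\operatorname{dom}f$. For $z\in\operatorname{dom}f$ and $x,u\in U$,

$$D(z,x)=f(z)+f^*(\nabla f(x))-\langle z,\nabla f(x)\rangle,\tag{2.1}$$

$$D(z,x)=D(z,u)+D(u,x)+\langle u-z,\nabla f(x)-\nabla f(u)\rangle.\tag{2.2}$$

**FACT 2.1** (see [3, 4] for (i)–(iv) and [8] for (v)).

(i) *$f^*$ is Legendre, $\operatorname{dom}\partial f=U$, and $\nabla f\colon U\to U^*$ is a bijection with inverse $\nabla f^*$. On $U$, $f$ is continuous and strictly convex, and $\nabla f$ is norm-to-weak continuous. In particular, $D$ is continuous on $U\times U$.*

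(ii) *If $z\in U$, then $D(\cdot,z)$ and $f^*-\langle z,\cdot\rangle$ are coercive. Hence $\nabla f$ is bounded on every lower level set of $D(z,\cdot)$.*

(iii) *The graph of $\partial f$ is sequentially closed in the strong$\times$weak and weak$\times$strong topologies.*

(iv) *Let $K$ be closed and convex with $K\cap U\ne\varnothing$. Then $\overline{K\cap U}=K\cap\overline{\operatorname{dom}}f$. For $x\in U$, $D(\cdot,x)$ has a unique minimizer $P_Kx$ over $K$, which is the only $p\in K\cap U$ with $K\subset H(x,p)$. Moreover, $P_K\in\mathfrak B$ and $\operatorname{Fix}P_K=K\cap U$.*

(v) *If $f(v)+f^*(v^*)-\langle v,v^*\rangle\le\varepsilon$, there is $(q,q^*)\in\operatorname{gr}\partial f$ with $\|q-v\|\le\sqrt\varepsilon$ and $\|q^*-v^*\|\le\sqrt\varepsilon$.*

We call a sequence $(w_n)$ in $U$ *doubly bounded* if $(w_n)$ and $(\nabla f(w_n))$ are bounded. The gradient inequality then shows that $(f(w_n))$ is bounded, whence $\mathfrak W(w_n)\subset\operatorname{dom}f$.

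### 2.3. The hypotheses of Bauschke, Borwein, and Combettes.

Let $x_0\in U$ be the starting point. The following are Conditions 4.3, 4.4, 5.3(i), and 5.3(ii) of [4], in this order.

- **(B1)** Every bounded $D$-monotone sequence has at most one weak cluster point in $S$.
- **(B2)** For bounded sequences $(v_n)$ and $(w_n)$ in $U$, $D(v_n,w_n)\to0$ implies $v_n-w_n\to0$.
- **(B3)** For some $z\in S\cap\operatorname{dom}f$, the set $C=\{x\in U\mid D(z,x)\le D(z,x_0)\}$ is bounded.
- **(B4)** For sequences in $C$ with $v_n\ne w_n$, if $\Delta(v_n,w_n)/\|\nabla f(v_n)-\nabla f(w_n)\|\to0$, then $\nabla f(v_n)-\nabla f(w_n)\to0$.

## 3. Substitutes for uniform convexity.

### 3.1. Local uniform convexity.

For $x,v\in\operatorname{dom}f$, set $\Gamma(x,v)=f(x)+f(v)-2f((x+v)/2)$. Then

$$(\forall w\in U)\quad\Gamma(x,v)=D(x,w)+D(v,w)-2D((x+v)/2,w).\tag{3.1}$$

**DEFINITION 3.1.** *$f$ is* locally uniformly convex *if, for every $x\in U$ and every sequence $(v_n)$ in $\operatorname{dom}f$, $\Gamma(x,v_n)\to0$ implies $v_n\to x$.*

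For $f=\|\cdot\|^2/2$, this is local uniform rotundity of the norm. Every reflexive space has an equivalent norm that is smooth and locally uniformly rotund [14], and hence carries a locally uniformly convex Legendre function. The next lemma is in the spirit of the comparisons made in [11].

**LEMMA 3.2.**

(i) *Let $f$ be locally uniformly convex, let $x\in U$, and let $(v_n)$ and $(w_n)$ lie in $U$. If $D(x,w_n)\to0$, then $w_n\to x$. If also $D(v_n,w_n)\to0$, then $v_n\to x$.*

(ii) *If $f$ is not locally uniformly convex, there are $p$ and $\varepsilon>0$ such that $B(p;\varepsilon)\subset U$ and $\inf\{D(p,m)\mid\|m-p\|=\varepsilon\}=0$. In particular,* (B2) *implies local uniform convexity.*

*Proof.* (i) By (3.1), $\Gamma(x,v_n)\le D(x,w_n)+D(v_n,w_n)$. This gives the second claim, and the first is the case $v_n=w_n$.

(ii) There are $p$, $\varepsilon>0$, and $(v_n)$ with $B(p;2\varepsilon)\subset U$, $\|v_n-p\|\ge2\varepsilon$, and $\Gamma(p,v_n)\to0$. By convexity, $t\mapsto\Gamma(p,p+t(v_n-p))$ is nondecreasing on $[0,1]$, so we may assume $\|v_n-p\|=2\varepsilon$. For $m_n=(p+v_n)/2$, (3.1) gives $D(p,m_n)\le\Gamma(p,v_n)\to0$. ∎

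### 3.2. An Opial-type condition.

The following condition is a variant of [21, (2.12)] that makes no reference to a target set. When $S\cap U\ne\varnothing$, it implies (B1).

**CONDITION 3.3.** *If $(w_n)$ is doubly bounded, $x,x'\in\mathfrak W(w_n)$, and both $(D(x,w_n))$ and $(D(x',w_n))$ converge, then $x=x'$.*

We say that $\nabla f$ is *weakly closed* if its graph is sequentially closed in the weak$\times$weak topology of $\mathcal X\times\mathcal X^*$.

**EXAMPLE 3.4.** *If $\nabla f$ is weakly closed, then Condition 3.3 holds.*

*Proof.* Along subsequences with weak limits $x$ and $x'$, the gradients converge weakly to $\nabla f(x)$ and $\nabla f(x')$, and $x,x'\in U$. By (2.1), $(\langle x-x',\nabla f(w_n)\rangle)$ converges. Hence $\Delta(x,x')=0$ and $x=x'$. ∎

Condition 3.3 looks like a mere uniqueness statement, but it also controls pairs of points at small Bregman distance.

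**LEMMA 3.5.** *Suppose that Condition 3.3 holds, that $(w_n)$ is doubly bounded, and that $(v_n)$ is a bounded sequence in $U$ with $D(v_n,w_n)\to0$. Then $v_n-w_n\rightharpoonup0$.*

*Proof.* By reflexivity, it suffices to assume $v_n\rightharpoonup v$ and $w_n\rightharpoonup w$ and to show $v=w$. By (2.1) and Fact 2.1(i) and (v), there is $(q_n)$ in $U$ with $q_n-v_n\to0$ and $\nabla f(q_n)-\nabla f(w_n)\to0$. Thus $(q_n)$ is doubly bounded, $q_n\rightharpoonup v$, and $v,w\in\operatorname{dom}f$.

After passing to a subsequence, the bounded sequences $(D(v,w_n))$ and $(D(w,w_n))$ converge. Since $D(w_n,q_n)\le\Delta(w_n,q_n)\to0$, (2.2) gives, for $z\in\{v,w\}$,

$$D(z,q_n)-D(z,w_n)=D(w_n,q_n)+\langle w_n-z,\nabla f(q_n)-\nabla f(w_n)\rangle\to0.$$

Now apply Condition 3.3 to $(w_0,q_0,w_1,q_1,\ldots)$. ∎

**PROPOSITION 3.6.** *Suppose that $\operatorname{dom}f=\mathcal X$ and that $\nabla f$ is weakly sequentially continuous. Then Condition 3.3 holds and $f$ is locally uniformly convex.*

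*Proof.* Example 3.4 gives the first claim. By reflexivity, $\nabla f$ is bounded on bounded sets, so $f$ is Lipschitz on them. If $h_n\rightharpoonup0$ and $a,b\in\mathcal X$, dominated convergence yields

$$f(a+h_n)-f(b+h_n)=\int_0^1\langle a-b,\nabla f(b+t(a-b)+h_n)\rangle\,dt\to f(a)-f(b).\tag{3.2}$$

(For duality mappings this device is classical; see [16].)

Suppose that $f$ is not locally uniformly convex. Lemma 3.2(ii) provides $p$ and $(h_n)$ with $\|h_n\|=\varepsilon$ and $D(p,p+h_n)\to0$. By Lemma 3.5, $h_n\rightharpoonup0$. We may assume that $f(p+h_n)-f(p)\to c\in\mathbb R$. For $t\in[0,1]$,

$$0\le(1-t)f(p)+tf(p+h_n)-f(p+th_n)\le D(p,p+h_n).$$

With (3.2), this gives $f(a+th_n)-f(a)\to tc$. By the Lipschitz property, the convergence is uniform for $(a,t)$ in compact subsets of $\mathcal X\times[0,1]$.

Fix $\delta>0$. Choose inductively a subsequence $(g_k)_{k\ge1}$ of $(h_n)$ such that $|\langle g_k,\nabla f(p)\rangle|\le2^{-k}\delta$ and

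$$|f(a+tg_k)-f(a)-tc|\le2^{-k}\delta\quad\text{for } t\in[0,1]\text{ and } a\in p+\sum_{j<k}[0,1]g_j.$$

Telescoping, we obtain, for every finitely supported $(t_k)$ in $[0,1]$,

$$\Big|D\Big(p+\sum_kt_kg_k,\,p\Big)-c\sum_kt_k\Big|\le2\delta.\tag{3.3}$$

By Mazur's theorem, some convex combinations of the $g_k$ tend to $0$ in norm. Hence $|c|\le2\delta$, and $c=0$ because $\delta$ is arbitrary.

Now (3.3) and Fact 2.1(ii) show that the sums $\sum_{k\in F}g_k$, with $F$ finite, form a bounded set. Thus $\sum_k|\langle g_k,x^*\rangle|<+\infty$ for every $x^*\in\mathcal X^*$ and, by reflexivity, every subseries of $\sum_kg_k$ converges weakly. By the Orlicz–Pettis theorem [15], such a series converges in norm. This contradicts $\|g_k\|=\varepsilon$. ∎

## 4. Block-iterative algorithm with dual step sizes.

### 4.1. Algorithm.

Steps ①–④ below are those of [4, Algorithm 5.1].

**ALGORITHM 4.1.** *Fix $x_0\in U$. At iteration $n$, select*

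① *a nonempty finite set $I_n\subset I$;*

② *for $i\in I_n$, an operator $T_{i,n}\in\mathfrak B$ with $S_i\cap U\subset\operatorname{Fix}T_{i,n}$;*

③ *for $i\in I_n$, a point $u_{i,n}\in T_{i,n}x_n$;*

④ *nonnegative weights $(\omega_{i,n})_{i\in I_n}$ with sum $1$.*

*With sums taken over $I_n$, define*

⑤ $a_{i,n}=\nabla f(x_n)-\nabla f(u_{i,n})$, $\ x_n^*=\sum_i\omega_{i,n}a_{i,n}$, $\ \eta_n=\sum_i\omega_{i,n}\langle u_{i,n},a_{i,n}\rangle$;

⑥ $\Lambda_n=\{\mu\ge0\mid\nabla f(x_n)-\mu x_n^*\in U^*\}$ *and* $p_n(\mu)=\nabla f^*(\nabla f(x_n)-\mu x_n^*)$ *for* $\mu\in\Lambda_n$;

⑦ $\bar\mu_n=\sup\{\mu\in\Lambda_n\mid\langle p_n(\mu),x_n^*\rangle\ge\eta_n\}$.

*Select $\mu_n\in\Lambda_n$ with $0<\mu_n\le\max\{1,\bar\mu_n\}$, taking $\mu_n=1$ if $x_n^*=0$, and set $x_{n+1}=p_n(\mu_n)$.*

An *orbit* is a sequence $(x_n)$ generated in this way, together with the selections made. Since $U^*$ is convex, $[0,1]\subset\Lambda_n$, so a step is always available. By ② and Fact 2.1(iv),

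$$(\forall i\in I_n)(\forall z\in S_i\cap\overline{\operatorname{dom}}f)\quad\langle u_{i,n}-z,a_{i,n}\rangle\ge0.\tag{4.1}$$

We introduce the residuals

$$\rho_n=\sum_i\omega_{i,n}D(u_{i,n},x_n)\ \le\ \sigma_n=\sum_i\omega_{i,n}\Delta(u_{i,n},x_n)=\langle x_n,x_n^*\rangle-\eta_n.$$

If $\sigma_n=0$, then clearly $x_n^*=0$. Conversely, if $x_n^*=0$, then (4.1) gives $\eta_n\ge0$, so that $\sigma_n=\eta_n=0$ and $\bar\mu_n=+\infty$. If $x_n^*\ne0$, the function $\mu\mapsto\langle p_n(\mu),x_n^*\rangle$ is continuous and strictly decreasing, and $\bar\mu_n>0$.

The *primal* and *dual relaxation parameters* of the step are

$$\lambda_n=\frac{\langle x_n-x_{n+1},x_n^*\rangle}{\sigma_n}\quad\text{and}\quad\theta_n=\min\Big\{1,\frac{\mu_n}{\min\{1,\bar\mu_n\}}\Big\},\tag{4.2}$$

with $\lambda_n=1$ if $\sigma_n=0$. Note that $\theta_n\ge\min\{1,\mu_n\}$.

Suppose that $S\cap U\ne\varnothing$. Given $\lambda\in\,]0,1]$, the update of [4, Algorithm 5.1] is $P_{H_n}x_n$, where

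$$H_n=\{y\in\mathcal X\mid\langle y,x_n^*\rangle\le\langle x_n,x_n^*\rangle-\lambda\sigma_n\}\supset S.$$

If $x_n^*\ne0$, Fact 2.1(iv) shows that this point lies on the boundary of $H_n$ and equals $p_n(\mu)$ for some $\mu\in\,]0,\bar\mu_n]$. Thus *the algorithm of* [4] *is the case $\lambda_n\le1$ of Algorithm 4.1.* Its unrelaxed step, $\lambda_n=1$, has $\theta_n=1$.

The choice $\mu_n=1$ also has $\theta_n=1$. It gives the update of Censor and Herman [12],

$$\nabla f(x_{n+1})=\sum_i\omega_{i,n}\nabla f(u_{i,n}).\tag{4.3}$$

The idea of underrelaxing in the dual space also comes from [12]. It was left open in [4, section 5.2] whether (4.3) is always an instance of the algorithm proposed there. It is not.

**EXAMPLE 4.2.** *On $\mathbb R^2$, let $f(\xi)=\sum_k(\xi_k\ln\xi_k-\xi_k)$, $S_1=\{3\xi_1+5\xi_2\le17\}$, $S_2=\{5\xi_1+3\xi_2\le17\}$, and $x_0=(32,32)$. The update* (4.3) *with $u_{i,0}=P_{S_i}x_0$ and equal weights cannot be produced by a step of* [4, Algorithm 5.1], *whatever its operators, weights, and relaxation.*

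*Proof.* By Fact 2.1(iv), $u_{1,0}=(4,1)$ and $u_{2,0}=(1,4)$. Hence $x_1=(2,2)$, and $H(x_0,x_1)=\{\xi_1+\xi_2\le4\}$ does not contain $(17/8,17/8)\in S$. However, every step of that algorithm satisfies $S\subset H_0\subset H(x_0,x_1)$. ∎

### 4.2. Descent estimates.

In [4], residuals are bounded through the metric distance from $x_n$ to $H_n$, and this is where uniform convexity and smoothness enter. The following estimates involve no norm. The function $\psi$ in their proof is the usual dual objective of a projection onto a half-space; see, e.g., [19, section 2.2].

**PROPOSITION 4.3.** *For every orbit there is a summable sequence $(\gamma_n)$ in $[0,+\infty[$ such that the following hold for every $n$.*

(i) *If $z\in\operatorname{dom}f\cap\bigcap_{i\in I_n}S_i$, then $D(z,u_{i,n})\le D(z,x_n)$ for $i\in I_n$, and*

$$D(z,x_n)-D(z,x_{n+1})=\gamma_n+\mu_n\sum_i\omega_{i,n}\langle u_{i,n}-z,a_{i,n}\rangle\ge\gamma_n.$$

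(ii) $\theta_n\rho_n\le\gamma_n$.

(iii) *Some $v_n\in\{x_n\}\cup\{u_{i,n}\mid i\in I_n\}$ satisfies $D(x_{n+1},v_n)+D(v_n,x_n)\le\gamma_n$.*

*Proof.* Fix $n$. For $\mu\in\Lambda_n$, set

$$\psi(\mu)=f^*(\nabla f(x_n))-f^*(\nabla f(x_n)-\mu x_n^*)-\mu\eta_n,$$

and put $\gamma_n=\psi(\mu_n)$. The function $\psi$ is concave, $\psi(0)=0$, and $\psi'(\mu)=\langle p_n(\mu),x_n^*\rangle-\eta_n$. Hence $\psi'\ge0$ on $\Lambda_n\cap[0,\bar\mu_n]$ and $\psi'\le0$ on the rest of $\Lambda_n$. Write $p=p_n(\mu)$. By (2.1), for every $z\in\operatorname{dom}f$,

$$D(z,x_n)-D(z,p)=\psi(\mu)+\mu\sum_i\omega_{i,n}\langle u_{i,n}-z,a_{i,n}\rangle.\tag{4.4}$$

Taking $z=p$, and then using (2.2), we obtain two expressions for $\psi$:

$$\psi(\mu)=D(p,x_n)+\mu\psi'(\mu),\tag{4.5}$$

$$\psi(\mu)=(1-\mu)D(p,x_n)+\mu\sum_i\omega_{i,n}\big(D(p,u_{i,n})+D(u_{i,n},x_n)\big).\tag{4.6}$$

(i) Combine (2.2), (4.1), and (4.4).

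(ii) By (4.6), $\psi(\mu)\ge\mu\rho_n$ on $[0,1]$. Suppose first that $\bar\mu_n\ge1$. Then $\theta_n=\min\{1,\mu_n\}$, and the claim follows because $\psi$ is nondecreasing on $[0,\mu_n]$. Suppose next that $\bar\mu_n<1$. Then $\psi\ge\psi(1)\ge\rho_n$ on $[\bar\mu_n,1]$, and concavity gives $\psi(\mu)\ge(\mu/\bar\mu_n)\rho_n$ on $[0,\bar\mu_n]$.

(iii) If $\mu_n\le1$, (4.6) expresses $\gamma_n$ as a convex combination of the numbers in question. Otherwise $\mu_n\le\bar\mu_n$, and (4.5) shows that $v_n=x_n$ works.

Finally, $\gamma_n\ge0$ by (ii), and (i) gives $\sum_n\gamma_n\le D(z,x_0)$ for $z\in S\cap\operatorname{dom}f$. ∎

Thus every orbit is $D$-monotone and, under (B3), all the points $x_n$ and $u_{i,n}$ lie in $C$. If $S\cap U\ne\varnothing$, Fact 2.1(ii) shows that $\nabla f$ is bounded on the set of these points. In that case $\beta=\sup_n\|x_n^*\|$ is finite, and (ii) and (4.2) yield

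$$\max\{\theta_n,\lambda_n\}\,\rho_n\le\gamma_n+\beta\|x_{n+1}-x_n\|.\tag{4.7}$$

### 4.3. Weights.

An *$i$-sequence* is a strictly increasing sequence $(k_n)$ in $\mathbb N$ such that $i\in I_{k_n}$ for every $n$.

**CONDITION 4.4.** *For every $i\in I$ and every $i$-sequence $(k_n)$, $\rho_{k_n}\to0$ implies $D(u_{i,k_n},x_{k_n})\to0$.*

The rule used in [4, Condition 5.4(i)] is the following.

- **(B5)** There is $\delta>0$ such that, for every $n$, some index maximizing $\|a_{i,n}\|$ over $I_n$ has weight at least $\delta$.

**PROPOSITION 4.5.** *Condition 4.4 holds in each of the following cases.*

(i) *For every $i$, the weights $\omega_{i,n}$, with $n$ such that $i\in I_n$, are bounded away from $0$.*

(ii) *There is $\delta>0$ such that, for every $n$, some index maximizing $D(u_{i,n},x_n)$ over $I_n$ has weight at least $\delta$.*

(iii) (B3), (B4), *and* (B5) *hold.*

*Proof.* Cases (i) and (ii) are immediate.

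(iii) Suppose that $\rho_{k_n}\to0$. Put $y_n=x_{k_n}$, and let $u_n$ be the point $u_{j,k_n}$ for the index $j$ given by (B5). Then $D(u_n,y_n)\to0$. By (2.1) and the convexity of $f^*$,

$$m_n=\nabla f^*\big((\nabla f(u_n)+\nabla f(y_n))/2\big)\in C.$$

By (2.2), $D(u_n,y_n)\ge\langle m_n-u_n,\nabla f(y_n)-\nabla f(m_n)\rangle=\Delta(m_n,u_n)$. If $\|\nabla f(m_n)-\nabla f(u_n)\|$ were bounded away from $0$ along a subsequence, (B4) would be violated. Hence $\max_j\|a_{j,k_n}\|=2\|\nabla f(m_n)-\nabla f(u_n)\|\to0$, and $D(u_{i,k_n},x_{k_n})\le\operatorname{diam}(C)\|a_{i,k_n}\|\to0$. ∎

## 5. Convergence.

An index $i$ is *intermittent* if there is $M_i$ such that $i$ belongs to at least one of any $M_i$ consecutive blocks. The first and last notions below are those of [4, Def. 5.2], stated for a single orbit.

**DEFINITION 5.1.** *An orbit is*

- focusing *if, for all $i$ and all $i$-sequences, $x_{k_n}\rightharpoonup x$ and $u_{i,k_n}-x_{k_n}\to0$ imply $x\in S_i$;*
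- $D$-focusing *if, for all $i$ and all $i$-sequences, $x_{k_n}\rightharpoonup x$, $u_{i,k_n}\rightharpoonup x$, and $D(u_{i,k_n},x_{k_n})\to0$ imply $x\in S_i$;*
- closed *if, for all $i$ and all $i$-sequences, $x_{k_n}\to x\in U$ and $u_{i,k_n}\to x$ imply $x\in S_i$;*
- demicompactly regular *if, for some $i$ and all $i$-sequences, $(x_{k_n})$ has a strong cluster point whenever it is bounded and $u_{i,k_n}-x_{k_n}\to0$.*

A focusing orbit is closed. Under (B2), it is also $D$-focusing.

### 5.1. Strong convergence.

**THEOREM 5.2.** *Suppose that $f$ is locally uniformly convex and that $S\cap U\ne\varnothing$. Let $(x_n)$ be a closed orbit of Algorithm 4.1 that satisfies Condition 4.4 and $\inf_n\max\{\theta_n,\lambda_n\}>0$. Suppose that every index belongs to infinitely many blocks and that all but finitely many indices are intermittent.*

*If $(x_n)$ has a strong cluster point, then it converges strongly to a point in $S\cap U$. It has one in each of the following cases.*

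(a) *$\inf_n\theta_n>0$, and $(u_{i,k_n})$ converges strongly for some $i$ and some $i$-sequence.*

(b) *$(x_n)$ is bounded, some index $i$ belongs to every block, and $\{u_{i,n}\mid n\in\mathbb N\}$ is relatively compact.*

(c) *$(x_n)$ is bounded and $\operatorname{int}S\ne\varnothing$.*

(d) (B2) *and* (B3) *hold, and the orbit is demicompactly regular.*

*Proof.* Let $x_{k_n}\to x$. Since the gradients are bounded, Fact 2.1(iii) gives $x\in U$. We claim that, whenever $l_n\to+\infty$ and $x_{l_n}\to x$,

$$x_{l_n+1}\to x,\quad\text{and } x\in S_i\text{ if } i\in I_{l_n}\text{ for infinitely many } n.\tag{5.1}$$

Indeed, $D(x,x_{l_n})\to0$. Proposition 4.3(iii) and Lemma 3.2(i) give $v_{l_n}\to x$. Then $D(x,v_{l_n})\to0$, and the same two results give $x_{l_n+1}\to x$. By (4.7), $\rho_{l_n}\to0$. Along an $i$-sequence extracted from $(l_n)$, Condition 4.4 gives $D(u_{i,l_n},x_{l_n})\to0$, so $u_{i,l_n}\to x$ by Lemma 3.2(i). As the orbit is closed, $x\in S_i$. This proves (5.1).

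By induction, $x_{k_n+j}\to x$ for every $j\in\mathbb N$. If $i$ is intermittent, there is $j<M_i$ with $i\in I_{k_n+j}$ for infinitely many $n$, and therefore $x\in S_i$. Hence $I'=\{i\in I\mid x\notin S_i\}$ is finite.

Suppose that $I'\ne\varnothing$. We use a first-exit argument familiar from random products [2, 9]. Let $l_n$ be the least $l\ge k_n$ with $I_l\cap I'\ne\varnothing$. Proposition 4.3(i) applies with $z=x$ at iterations $k_n,\ldots,l_n-1$. Thus $D(x,x_{l_n})\le D(x,x_{k_n})\to0$, and $x_{l_n}\to x$. Some $i\in I'$ belongs to infinitely many $I_{l_n}$, which contradicts (5.1).

Therefore $x\in S\cap U$. By $D$-monotonicity, $D(x,x_n)\to0$, and Lemma 3.2(i) gives $x_n\to x$. It remains to produce a strong cluster point in cases (a)–(d).

(a) By Proposition 4.3(ii), $\rho_n\to0$, so $D(u_{i,k_n},x_{k_n})\to0$. The limit $u$ of $(u_{i,k_n})$ lies in $U$ by Fact 2.1(iii). Since the gradients are bounded,

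$$D(u,x_{k_n})=D(u_{i,k_n},x_{k_n})+f(u)-f(u_{i,k_n})-\langle u-u_{i,k_n},\nabla f(x_{k_n})\rangle\to0.$$

Hence $x_{k_n}\to u$.

For (b) and (c), observe first that a bounded orbit converges strongly if $(\nabla f(x_n))$ does. Indeed, for $x\in\mathfrak W(x_n)$, Fact 2.1(iii) then gives $x\in U$ and $\nabla f(x_n)\to\nabla f(x)$, so $D(x,x_n)\le\Delta(x,x_n)\to0$.

(b) If $\sum_n\mu_n<+\infty$, then $(\nabla f(x_n))$ converges strongly. Otherwise $\sum_n\theta_n=+\infty$, and Proposition 4.3(ii) gives $\varliminf\rho_n=0$. Choose $(k_n)$ so that $\rho_{k_n}\to0$ and $(u_{i,k_n})$ converges, and argue as in (a).

(c) We adapt the classical argument for Fejér monotone sequences (see [17]). Take $B(z;\varepsilon)\subset S\cap U$. Applying $D$-monotonicity at all points of this ball and using (2.1), we get

$$\varepsilon\|\nabla f(x_n)-\nabla f(x_{n+1})\|\le D(z,x_n)-D(z,x_{n+1}).$$

Hence $(\nabla f(x_n))$ converges strongly.

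(d) Proposition 4.3(iii) and (B2) give $x_{n+1}-x_n\to0$, so $\rho_n\to0$ by (4.7). Condition 4.4 and (B2) then give $u_{i,k_n}-x_{k_n}\to0$ along every $i$-sequence, and demicompact regularity applies. ∎

### 5.2. Weak convergence.

**THEOREM 5.3.** *Let $(x_n)$ be a $D$-focusing orbit of Algorithm 4.1 that satisfies* (B3) *and Condition 4.4, and suppose that every index is intermittent. Suppose also that one of the following holds.*

(a) *Condition 3.3 holds, $S\cap U\ne\varnothing$, and $\inf_n\theta_n>0$.*

(b) (B1) *and* (B2) *hold, and $\inf_n\theta_n>0$.*

(c) (B1) *and* (B2) *hold, $S\cap U\ne\varnothing$, and $\inf_n\max\{\theta_n,\lambda_n\}>0$.*

*Then $(x_n)$ converges weakly to a point in $S$.*

*Proof.* Let $(w_n)$ and $(w_n')$ be sequences whose terms are among the points $x_k$ and $u_{i,k}$. They lie in $C$, and in case (a) they are doubly bounded. By Lemma 3.5 or (B2),

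$$D(w_n',w_n)\to0\quad\Rightarrow\quad w_n'-w_n\rightharpoonup0,\tag{5.2}$$

with strong convergence in cases (b) and (c). Hence Proposition 4.3(iii) gives $x_{n+1}-x_n\rightharpoonup0$, again strongly in (b) and (c). It follows that $\rho_n\to0$, by Proposition 4.3(ii) in (a) and (b), and by (4.7) in (c).

Let $x_{k_n}\rightharpoonup x$ and fix $i\in I$. Then $x_{k_n+j}\rightharpoonup x$ for every $j$. As $i$ is intermittent, there is an $i$-sequence $(l_n)$ with $x_{l_n}\rightharpoonup x$. Condition 4.4 gives $D(u_{i,l_n},x_{l_n})\to0$, and (5.2) gives $u_{i,l_n}\rightharpoonup x$. Since the orbit is $D$-focusing, $x\in S_i$. As $\overline{\operatorname{dom}}f$ is weakly closed, $\mathfrak W(x_n)\subset S$.

In cases (b) and (c), (B1) shows that $\mathfrak W(x_n)$ is a singleton. In case (a), $\mathfrak W(x_n)\subset S\cap\operatorname{dom}f$, so $(D(x,x_n))$ converges for every $x\in\mathfrak W(x_n)$, and Condition 3.3 gives the same conclusion. Since $(x_n)$ is bounded, it converges weakly. ∎

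*Remark 5.4.* Theorem 5.7 of [4] assumes $S\cap U\ne\varnothing$, (B1)–(B5), $\lambda_n\in[\delta,1]$ with $\delta>0$, intermittent indices, and focusing. It asserts that the points $x_n$ and $u_{i,n}$ lie in $C$ and that $x_n\rightharpoonup x\in S$. It also asserts strong convergence if $x\in U$ and the algorithm is demicompactly regular.

In view of Propositions 4.3 and 4.5(iii) and Lemma 3.2(ii), that theorem is contained in Theorems 5.3(c) and 5.2(d). Moreover, its strong convergence statement needs neither (B1) nor the assumption $x\in U$. With weights as in Proposition 4.5(i) or (ii), neither statement needs (B4).

### 5.3. Applications.

We consider the following types of constraints. All of them comply with step ② by [4, sections 3 and 5.5].

- **(T1)** $T_{i,n}=P_{S_i}$.
- **(T2)** $S_i=A_i^{-1}0$ with $A_i$ maximal monotone, and $T_{i,n}=(\nabla f+\kappa_{i,n}A_i)^{-1}\circ\nabla f$ has domain $U$, where $\inf_n\kappa_{i,n}>0$. Taking for $A_i$ a subdifferential gives $D$-prox operators.
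- **(T3)** $S_i=\overline{\operatorname{Fix}}\,T_i$ and $T_{i,n}=T_i\colon U\to U$ is *$D$-firm*, i.e., $\Delta(T_ix,T_iy)\le\langle T_ix-T_iy,\nabla f(x)-\nabla f(y)\rangle$ on $U\times U$.
- **(T4)** $S_i=\{g_i\le0\}$, where $g_i$ is lower semicontinuous and convex with $\operatorname{dom}f\subset\operatorname{dom}g_i$. Here $u_{i,n}$ is the $D$-projection of $x_n$ onto $\{y\mid\langle x_n-y,s_{i,n}\rangle\ge g_i(x_n)\}$ for some $s_{i,n}\in\partial g_i(x_n)$.

**PROPOSITION 5.5.**

(i) *If all constraints are of types* (T1)–(T4), *every orbit is closed.*

(ii) *If all constraints are of type* (T1), *every orbit is $D$-focusing.*

(iii) *Suppose that all constraints are of types* (T1)–(T3), *that $\nabla f$ is weakly closed, and that $S\cap U\ne\varnothing$. Then every orbit with $\inf_n\mu_n>0$ and weights as in Proposition* 4.5(i) *is $D$-focusing.*

*Proof.* For type (T1), all claims follow from the weak closedness of $S_i$. This proves (ii).

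Fix an $i$-sequence and write $u_n=u_{i,k_n}$ and $a_n=a_{i,k_n}$. For types (T2) and (T3), we first show, by the limiting argument of [7], that

$$x\in U,\quad u_n\rightharpoonup x,\quad a_n\rightharpoonup0,\quad\langle u_n,a_n\rangle\to0\qquad\Rightarrow\qquad x\in S_i.\tag{5.3}$$

For (T2) and $(w,w^*)\in\operatorname{gr}A_i$, we have $0\le\langle u_n-w,a_n/\kappa_{i,k_n}-w^*\rangle\to\langle x-w,-w^*\rangle$. By maximality, $0\in A_ix$. For (T3) and $w=T_ix$, we have $0\le\langle u_n-w,a_n-\nabla f(x)+\nabla f(w)\rangle\to-\Delta(x,w)$. Hence $w=x$.

(i) Let $x_{k_n}\to x\in U$ and $u_n\to x$. By Fact 2.1(i), the premises of (5.3) hold. For (T4), $g_i$ is continuous on $U$, so $\partial g_i$ is bounded near $x$. Hence $g_i(x)=\lim g_i(x_{k_n})\le\lim\langle x_{k_n}-u_n,s_{i,k_n}\rangle=0$.

(iii) Let $x_{k_n}\rightharpoonup x$ and $u_n\rightharpoonup x$. Both gradient sequences are bounded, so weak closedness gives $x\in U$ and $a_n\rightharpoonup0$. For $z\in S\cap U$, Proposition 4.3(i) and (4.1) give $\sum_n\langle u_n-z,a_n\rangle<+\infty$, with nonnegative terms. Hence $\langle u_n,a_n\rangle\to0$, and (5.3) applies. ∎

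Unlike [4, Condition 5.16], this proposition assumes neither demiclosedness of $T_i-\operatorname{Id}$ nor boundedness of $\partial g_i(C)$.

**COROLLARY 5.6.** *Suppose that $S\cap U\ne\varnothing$, that the weights are as in Proposition* 4.5(i), *and that $\inf_n\theta_n>0$. The last requirement is met by the unrelaxed algorithm of* [4] *and by* (4.3).

(i) *Let $f$ be locally uniformly convex. Suppose that there are finitely many constraints, of types* (T1)–(T4), *that each is used infinitely often, and that one is a compact set of type* (T1). *Then $(x_n)$ converges strongly to a point in $S\cap U$.*

(ii) *Let $f$ be finite and supercoercive, let $\nabla f$ be weakly sequentially continuous, and let every index be intermittent. Suppose either that all constraints are of type* (T1), *or that they are of types* (T1)–(T3) *and $\inf_n\mu_n>0$. Then $(x_n)$ converges weakly to a point in $S$. It converges strongly if some set of type* (T1) *is boundedly compact.*

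*Proof.* (i) Apply Proposition 5.5(i) and Theorem 5.2(a). (ii) Supercoercivity gives (B3) by [4, Prop. 4.1(v)]. Now apply Propositions 3.6 and 5.5 and Theorems 5.3(a) and 5.2(a). ∎

*Remark 5.7.* Here are two settings to which [4, Thm. 5.7] does not apply.

(i) Let $\mathcal X$ be the $\ell_2$-sum of the spaces $(\mathbb R^k,\|\cdot\|_k)$, $k\ge2$, and let $f=\|\cdot\|^2/2$. The gradient acts blockwise and is bounded on bounded sets, so it is weakly sequentially continuous, and Corollary 5.6 applies. This space is not superreflexive, so by (3.1) and [5] no Legendre function on it satisfies (B2).

(ii) For the entropy of Example 4.2 on $\mathbb R^N$, (B1)–(B3) hold as soon as $S\ne\varnothing$; see [4, Examples 4.9 and 4.10(ii)] and [2, Remark 5.3]. Theorem 5.3(b) therefore covers problems in which every solution has a zero coordinate.

## 6. Sharpness.

### 6.1. Necessity of local uniform convexity.

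**THEOREM 6.1.** *Suppose that $f$ is not locally uniformly convex.*

(i) *There are a problem and an orbit with $\lambda_n=\theta_n=1$ which satisfy all the other assumptions of Theorem 5.2, such that the orbit has a strong cluster point but does not converge strongly.*

(ii) *If $f=\|\cdot\|^2/2$, the orbit can be taken of the form $x_{n+1}=P_{S_{\mathrm i(n)}}x_n$, with countably many sets, all indices intermittent, and one set compact.*

*Proof.* Take $p$ and $\varepsilon$ from Lemma 3.2(ii), and set $Z=\{m\mid\|m-p\|=\varepsilon\}$. Since $Z$ must be infinite, $\dim\mathcal X\ge2$.

(i) Let $I=\{1\}$ and $S_1=\{p\}$. A *move* replaces $x$ by $P_{[p,q]}x$ for some $q\in B(p;\varepsilon)$. It is a step of Algorithm 4.1 with $\lambda_n=\theta_n=1$.

We claim that finitely many moves lead from any $x\in B(p;\varepsilon)\smallsetminus\{p\}$ to $Z$. Choose $m\in Z$ with $D(p,m)<D(p,x)$, and a plane $E$ containing $p$, $x$, and $m$. Let $q\colon[0,1]\to Z\cap E$ be a Lipschitz path with $x\in[p,q(0)]$ and $q(1)=m$. Given $N\ge1$, set $q_j=q(j/N)$, $y_0=x$, and $y_{j+1}=P_{[p,q_{j+1}]}y_j$ for $j<N$.

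Suppose that, for every $N$, no $y_j$ lies in $Z$. Then $y_{j+1}$ is $p$ or a relative interior point of its segment. In both cases $\langle y_{j+1}-p,\nabla f(y_j)-\nabla f(y_{j+1})\rangle=0$, so by (2.2)

$$D(p,y_j)=D(p,y_{j+1})+D(y_{j+1},y_j).$$

The segment $[p,q_{j+1}]$ contains a point within $O(1/N)$ of $y_j$, and $f|_E$ is continuously differentiable near the compact set $B(p;\varepsilon)\cap E$. Hence $D(y_{j+1},y_j)=o(1/N)$, uniformly in $j$. Moreover, $y_N\in[p,m]$, so (2.2) and the monotonicity of $\nabla f$ give $D(p,y_N)\le D(p,m)$. Summing over $j$, we get $D(p,x)\le D(p,m)+o(1)$. This contradiction proves the claim.

Conversely, one move leads from $x\in Z$ to any $y\in\,]p,x[$, because $P_{[p,y]}x=y$. Alternating the two procedures yields an orbit with infinitely many terms in $Z$ and a subsequence converging to $p$. By $D$-monotonicity, $D(p,x_n)\to0$. Hence $p$ is its only strong cluster point in $U$, and the orbit is closed.

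(ii) Write $J=\nabla f$. Clearly $p\ne0$, and by homogeneity we may assume $\|p\|=1$. Take $m_k\in Z$ with $t_k=D(p,m_k)^{1/2}\to0$ and $t_k<1$. Put $q_k=p+t_k(m_k-p)$, so that $q_k\to p$. By (2.2),

$$t_k^2\ge\langle q_k-p,Jm_k-Jq_k\rangle\ge t_k\Delta(m_k,q_k),$$

whence $D(m_k,q_k)\to0$. Now $D(a,b)=\|a\|^2/2+\|b\|^2/2-\langle a,Jb\rangle\ge(\|a\|-\|b\|)^2/2$. It follows that $\|m_k\|$, $\|q_k\|$, $\langle p,Jq_k\rangle$, $\langle q_k,Jp\rangle$, $\langle p,Jm_k\rangle$, and $\langle m_k,Jq_k\rangle$ all tend to $1$.

Let $S_0=[p,2p]$. Given $r\in\,]1,2]$, put $\delta=(r-1)/4$, $b=(r-\delta)q_k$, and $c=(r-2\delta)m_k$. As $k\to+\infty$, uniformly for $1\le s\le1+(r-1)/3$,

$$\langle sp-b,J(rp)-Jb\rangle\to\delta(s-r+\delta)<0,\qquad\langle sp-c,Jb-Jc\rangle\to\delta(s-r+2\delta)<0.$$

Also, $r'=\langle p,Jc\rangle\to1+(r-1)/2$. We can thus fix $k$ such that $H(rp,b)$ and $H(b,c)$ contain all these points $sp$, and $0<r'-1\le\frac47(r-1)$. Then $P_{S_0}c=r'p$.

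Start from $r_0=2$ and iterate this construction to obtain $b_l$, $c_l$, and $r_{l+1}=r_l'$. Set $S_{2l+1}=H(r_lp,b_l)$ and $S_{2l+2}=H(b_l,c_l)$. All the sets contain $p$. Let $\nu(l)$ be the exponent of $2$ in $l+1$. Starting from $x_0=2p$, project in the $l$th cycle successively onto

$$S_{2l+1},\quad S_{2l+2},\quad S_0,\quad S_{\nu(l)}.$$

The first three projections take $r_lp$ to $b_l$, $c_l$, and $r_{l+1}p$. Since $\nu(l)\le2l$, the fourth set is $S_0$ or stems from an earlier cycle. As $(4/7)^2<1/3$, it contains $r_{l+1}p$. Each index $j$ occurs in any $2^{j+1}$ consecutive cycles, so it is intermittent. Finally, $x_{4l}=r_lp\to p$, whereas $\|x_{4l+2}-p\|=\|c_l-p\|\to\varepsilon$. ∎

Every infinite-dimensional separable reflexive space has an equivalent smooth, strictly convex Kadec–Klee norm that is not locally uniformly rotund [13]. The square of such a norm is totally convex [23]. Hence total convexity cannot replace local uniform convexity in Theorem 5.2.

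### 6.2. Failure of primal underrelaxation.

The last example shows that $\inf_n\theta_n>0$ cannot be replaced by $\inf_n\lambda_n>0$ in Theorems 5.2(a) and 5.3(a). It also shows that (B2) cannot simply be deleted from [4, Thm. 5.7]. The use of a curve that drifts through an orthonormal basis is borrowed from Hundal [18].

**EXAMPLE 6.2.** *There is a finite supercoercive Legendre function on a Hilbert space, with Lipschitz and weakly sequentially continuous gradient, for which the following holds. With two sets, one of them $S_1=\{0\}$ of type* (T1), *some $D$-focusing orbit with $\lambda_n\in\{1/2,1\}$ satisfies all the hypotheses of* [4, Thm. 5.7] *except* (B2), *and converges weakly to a point outside $S$.*

*Proof.* Let $\mathcal X=\mathbb R\times\mathbb R\times\ell_2(\mathbb N)$, and let $(e_k)$ be the standard basis of $\ell_2(\mathbb N)$. For $s=k\pi/2+\varphi$ with $k\in\mathbb N$ and $0\le\varphi<\pi/2$, put

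$$b(s)=(\cos\varphi)e_k+e_{k+1}+(\sin\varphi)e_{k+2},\qquad j(s)=k+1.$$

The curve $b$ is $1$-Lipschitz and $\|b(s)\|^2=2$. Set

$$d_m=\frac1{10(m+2)},\qquad s_m=\sum_{l<m}d_l,\qquad r_m=(m+1)^{-1/2},$$

$$b_m=b(s_m),\qquad j_m=j(s_m),\qquad w_m=b_m+5e_{j_m}.$$

Since $s_m\to+\infty$, each coordinate is nonzero in only finitely many $w_m$. Hence there is a diagonal operator $A$ with entries $\alpha_k\in\,]0,1]$ such that $\langle w_m,Aw_m\rangle\le d_m^4$ for all $m$.

Let $h$ be the even function with $h(0)=0$ and $h'(s)=\min\{s,1\}+\max\{s-6,0\}$ for $s\ge0$. Define

$$f(t,r,\xi)=\tfrac12t^2+\tfrac12r^2+\sum_kh(\xi_k)+\tfrac12\langle\xi,A\xi\rangle.$$

Since $s/6\le h'(s)\le s$ for $s\ge0$, $f$ is finite and supercoercive. It is strictly convex, and its gradient is Lipschitz and acts coordinatewise. Thus $f$ has the stated properties.

Let $S_2=\mathbb R\times\{0\}\times\{0\}$. We construct an orbit with $x_{2m}=(t_m,r_m,w_m)$, where $t_0=1$ and $0\le t_m-t_{m+1}\le d_m^2$. In particular, $t_m\in[1/2,1]$. Write

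$$y_m=\nabla f(x_{2m})=(t_m,r_m,b_m+Aw_m).$$

At iteration $2m$, use $P_{S_1}$ with $\lambda_{2m}=1/2$. Then $\nabla f(x_{2m+1})=(1-\mu)y_m$ with $\mu=\mu_{2m}$, and we put $t_{m+1}=(1-\mu)t_m$. The point $x'=(t_m,r_m,b_m)$ lies in $H_{2m}$, because $\langle x_{2m}-x',y_m\rangle\ge5$ and $\langle x_{2m},y_m\rangle\le10$. As $h$ is affine on $[1,6]$,

$$\tfrac12(\mu t_m)^2\le D(x_{2m+1},x_{2m})\le D(x',x_{2m})=\tfrac{25}2\alpha_{j_m}\le\tfrac12d_m^4.$$

Hence $t_m-t_{m+1}\le d_m^2$ and $\mu\le2d_m^2$.

At iteration $2m+1$, use index $2$, $\lambda_{2m+1}=1$, and the $D$-projector onto $H(x_{2m+1},x_{2m+2})$. This produces $x_{2m+2}$. To verify step ②, we must show that this half-space contains $S_2$. The first coordinate of $(1-\mu)y_m-y_{m+1}$ vanishes, so it suffices to show that

$$Q=\langle x_{2m+2},(1-\mu)y_m-y_{m+1}\rangle\ge0.$$

We have $r_{m+1}(r_m-r_{m+1})\ge50d_m^2$, $\langle w_{m+1},b_m\rangle\le7$, and $\langle w_{m+1},Aw_m\rangle\ge0$. Moreover, $\langle e_{j_{m+1}},b_m\rangle\ge\cos d_m$, so that

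$$\langle w_{m+1},b_m-b_{m+1}\rangle\ge-\tfrac12\|b_m-b_{m+1}\|^2-5(1-\cos d_m)\ge-3d_m^2.$$

Altogether, $Q\ge50d_m^2-8\mu-3d_m^2-d_{m+1}^4>0$.

Condition (B1) holds because $S=\{0\}$. Conditions (B3) and (B4) hold by [4, Props. 4.1(v) and 5.5(ii)], and (B5) is trivial. Let $\bar x=(\lim t_m,0,0)$. Then $\nabla f(x_n)\rightharpoonup\nabla f(\bar x)$. Since the orbit is bounded and $\nabla f$ is injective and weakly sequentially continuous, $x_n\rightharpoonup\bar x\in S_2\smallsetminus S$.

Finally, both focusing properties hold for index $2$ because $\bar x\in S_2$. They hold vacuously for index $1$, as does demicompact regularity, because $\|x_{2m}\|\ge1/2$ and $D(0,x_{2m})\ge1/8$. ∎
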